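# SHARP ROUNDING TOLERANCES FOR NEAREST POINT PROBLEMS WITH RANDOM INTEGER DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The ellipsoid algorithm of Chung and Murty finds the nearest point to $b$ in a simplicial cone $\mathrm{Pos}(B)\subset R^n$ by rounding a solution of tolerance $\varepsilon$. We determine how large $\varepsilon$ can be if the rounding is to be correct at every such solution. We assume that $B$ has independent entries from a fixed bounded symmetric distribution on the integers, and that the coordinates of $b$ are $O(\|b\|/\sqrt n)$. The critical order is $\|b\|n^{-3}$ for their rounding rule, and $\|b\|n^{-9/4}$ for a rule that compares complementary variables. Both thresholds have explicit limit laws. No rule that sees $B$ only through the approximate primal and dual solution improves on the order $\|b\|n^{-9/4}$.

## KEYWORDS

Nearest point problem, linear complementarity problem, ellipsoid algorithm, rounding, random integer matrix, Littlewood–Offord problem, lower bound.

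## 1. Introduction

Let $B$ be a nonsingular integer matrix of order $n$, and let $\bar x=B\bar z$ be the point of $\mathrm{Pos}(B)=\{Bz:z\ge0\}$ nearest to $b$. Chung and Murty [3, Section 2] use the ellipsoid method to find a point of $K\cap E_1$, where $K=\{x:B^{-1}x\ge0,\ B^T(x-b)\ge0\}$ and $E_1$ is the ball with center $b/2$ and radius $\|b\|/2+\varepsilon$. With $x=Bz$, this set becomes

$$\mathcal T=\{(z,w):\ w=B^T(Bz-b),\ z\ge0,\ w\ge0,\ z^Tw\le\varepsilon\|b\|+\varepsilon^2\}.$$

They then read off the support of $\bar z$, which determines the exact solution. We call a map from pairs $(z,w)$ to index sets a *rounding rule*. It may depend on $n$, $b$ and $\varepsilon$, but not on $B$. It is *valid* for an instance if it returns the support of $\bar z$ at every point of $\mathcal T$. Theorem 8 of [3] says that the *threshold rule* $\{j:z_j\ge\delta\}$ is valid for suitable, very small $\varepsilon$ and $\delta$. For data with bounded entries it prescribes $\varepsilon=2^{-\Theta(n^4)}$, and the resulting bound is $O(n^6)$ steps.

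In experiments reported in [3], Y. Fathi drew the entries of $B$ from the integers between $-5$ and $5$, and those of $b$ from the integers between $-20$ and $20$. He had to use far larger tolerances, and some runs ended at a wrong basis. Here we find how far the tolerances can be enlarged on data of this kind. Throughout the paper we assume the following.

> The entries of $B$ are independent copies of a fixed bounded, symmetric, integer random variable of variance $s^2>0$. The vector $b\ne0$ is nonrandom, and $\|b\|_\infty\le\beta\|b\|/\sqrt n$ for a constant $\beta$.

Uniform sampling from Fathi's ranges meets these conditions after conditioning on $b$, apart from an exponentially unlikely set of vectors $b$. We prove four results as $n\to\infty$, in which $\tau$ and $\theta$ are positive constants.

(i) If $\varepsilon=\tau\|b\|n^{-3}$ and $\delta=\theta\|b\|/(sn^2)$, the probability that the threshold rule is valid tends to $\exp(-\max\{\theta/2,\tau/\theta\}/\sqrt\pi)$.

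(ii) If $\varepsilon=\tau\|b\|n^{-9/4}$, the probability that the *comparison rule* $\{j:ns^2z_j/2>w_j\}$ is valid tends to $\exp(-\pi^{-3/2}(3\pi\tau)^{2/3})$.

(iii) If $n^{9/4}\varepsilon/\|b\|\to\infty$, every rounding rule is valid with probability tending to zero.

(iv) The solution is degenerate with probability smaller than any power of $1/n$. If $b$ is integer with polynomially bounded entries, the problem can be solved exactly in an expected $O(n^2\log n)$ ellipsoid steps.

Rounding rules have been studied as indicators and identification functions [4, 6, 8, 18], and the comparison of complementary variables is a known device [4, 18]. The guarantees there are local, or depend on a condition measure of the instance. For our data the usual determinant bounds on such measures give tolerances $n^{-O(n)}$. The closest probabilistic results are those of Ye [19], Anstreicher, Ji, Potra and Ye [1], and Spielman and Teng [15]. They show that inverse polynomial tolerances suffice for linear programs with continuous random data or perturbations. Slawski and Hein [14] treat a different question for nonnegative least squares, the recovery of a planted sparse vector. We know of no earlier sharp exponent or limit law for the tolerance, even with Gaussian data, and of no inverse polynomial bound for the nearest point problem with bounded integer data.

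Integer data cause a specific difficulty. We need probabilities of order $1/n$ for the inner product of a random column with a residual vector that is orthogonal to about $n/2$ other columns. For the normal vector of a random hyperplane, such questions are treated in [10, 11]. The extension to subspaces in [12] excludes arithmetic structure from every vector of the subspace, and this cannot reach the scale we need. By Minkowski's theorem the orthogonal complement of $n/2$ columns contains a nonzero integer vector of length $O(n)$, and its inner product with a random column has an atom of mass at least $c/n$. Theorem 3 shows that the residual avoids such directions. Its proof adapts the lattice counting of Rudelson and Vershynin [11] and the block decoupling of Vershynin [17] to the primal and dual equations taken together. We also use the classical idea of sign invariance [9, 16].

Section 2 reduces the problem to least squares and proves the arithmetic estimate. Section 3 finds the distribution of the small basic variables. Sections 4, 5 and 6 treat the threshold rule, the comparison rule and arbitrary rules.

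We write $\|\cdot\|$ for the Euclidean norm, $B_{.j}$ for a column of $B$, and $x_+=\max(x,0)$. Put

$$m=n^{1/4},\qquad \ell=(\ln n)^2,\qquad \lambda=2/\sqrt\pi .$$

The positive constants $c,C$ do not depend on $n$, which is assumed large. A quantity is *negligible* if it is $O(n^{-a})$ for every fixed $a$, and an event is negligible if its probability is. The symbols $O_P$ and $o_P$ denote bounds in probability.

## 2. THE RANDOM NEAREST POINT PROBLEM

Divide $B$ by $s$ and $b$ by $\|b\|$, scaling $\varepsilon$ and $\delta$ accordingly. From now on the entries of $B$ have variance 1, and $\|b\|=1$. Let $Z=n^2z/2$ and $W=nw$. Then $\mathcal T$ is given by

$$W=\tfrac2nB^TBZ-nB^Tb,\qquad Z,W\ge0,\qquad Z^TW\le\Gamma:=\tfrac12n^3(\varepsilon+\varepsilon^2). \tag{1}$$

The threshold rule tests whether $Z_j\ge n^2\delta/2$, and the comparison rule tests whether $Z_j>W_j$.

Given $J\subset\{1,\dots,n\}$, let $(v_j,u_j)$ be $(Z_j,W_j)$ for $j\in J$ and $(W_j,Z_j)$ otherwise. For nonsingular $B$, the equations in (1) can be solved for the basic variables as $v=y+(I+D)u$. Define

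$$V_j=|y_j|,\qquad g_{ji}=-\sqrt{n/2}\ \mathrm{sgn}(y_jy_i)D_{ji},\qquad \sigma_j(u)=\sqrt{2/n}\sum_ig_{ji}u_i .$$

Negating column $j$ of $B$ negates $Z_j$ and $W_j$. If no $y_j$ is zero, let $B^*$ be obtained by negating the columns with $y_j<0$. The solution for $B^*$ has support $J$ and is *nondegenerate*, that is, all its basic variables are positive. The set $\mathcal T$ for $B^*$ is

$$u\ge0,\qquad v_j=V_j+u_j-\sigma_j(u)\ge0\ \text{ for all }j,\qquad u^Tv\le\Gamma. \tag{2}$$

The quadratic form $u^T(v-V)$ equals $\frac2n\|B^*(Z-\bar Z)\|^2$, where $\bar Z$ is the solution. So $u^Tv$ is a convex function of $u$, and on (2)

$$\|u\|_1\le\Gamma/\min_jV_j . \tag{3}$$

### SOME PRELIMINARY RESULTS

**THEOREM 1:** Let $J$ be uniformly distributed and independent of $B$. If $\mathcal E$ is a set of nonsingular matrices with nondegenerate solutions, then $P(B\in\mathcal E)=P(B^*\text{ is defined and lies in }\mathcal E)$.

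**PROOF:** The solution is unique, so $P(B\in\mathcal E)=\sum_JP(B\in\mathcal E,\ y^J>0)$, where $y^J$ is the vector $y$ for the set $J$. For each diagonal sign matrix $\Sigma$, the matrices $B\Sigma$ and $B$ have the same law. So the sum equals $2^{-n}\sum_J\sum_\Sigma P(B\Sigma\in\mathcal E,\ \Sigma y^J>0)$, which is the required probability. Q.E.D.

Outside a negligible event, $||J|-n/2|\le\ell\sqrt n/2$. We fix such a $J$; all estimates below are uniform in it. We also permute the coordinates of $b$ uniformly at random. This does not change the law of (1), since the rows of $B$ are exchangeable.

We use the following facts. In them $\xi$ is a vector of independent, uniformly bounded entries with mean 0 and variance 1.

- Hoeffding's inequality gives $P(|\xi^Tx|>t\|x\|)\le2e^{-ct^2}$. His bound for sums of bounded terms also holds for sampling without replacement [7].
- The Hanson–Wright inequality gives $P(|\xi^TQ\xi-\mathrm{tr}\,Q|>t\|Q\|_F)\le2e^{-ct}$ for $t\ge1$, where $\|Q\|_F$ is the Frobenius norm [13].
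- Except with exponentially small probability, $B$ is nonsingular [11], and a fixed submatrix with at least $n-1$ rows and between $0.4n$ and $0.6n$ columns has all singular values in $[c\sqrt n,C\sqrt n]$ [12].
- Esseen's inequality gives $\sup_hP(|X-h|\le\eta)\le C\eta\int_{-1/\eta}^{1/\eta}|\mathbb Ee^{\mathrm itX}|\,dt$ for any random variable $X$ [5].

Let $A$ consist of $\nu$ fixed columns of $B$, where $|\nu-n/2|\le\ell\sqrt n$. Let $P_A$ be the projection on the orthogonal complement of their span. Put $r=P_Ab$ and $p=\sqrt n(A^TA)^{-1}A^Tb$. Then

$$A^Tr=0,\qquad Ap+\sqrt n\,(r-b)=0. \tag{4}$$

**THEOREM 2:** Outside a negligible event, $\|r\|^2=\frac12+o(1)$, $c\le\|p\|\le C$, and all coordinates of $r$ and $p$ are $O(\ell/\sqrt n)$.

**PROOF:** Let $P'$ be the projection obtained after deleting column $j$ of $A$. Then $p_j=\sqrt n\,A_{.j}^TP'b/(A_{.j}^TP'A_{.j})$. By the first two facts, $A_{.j}^TP'b=O(\ell)$ and the denominator is $n/2+O(\ell\sqrt n)$. This bounds $p_j$.

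Next delete row $i$ of $A$ and of $b$. Let $z^i$ be the resulting least squares solution, and $N_i$ the inverse of the resulting Gram matrix. Both are independent of the row $A_{i.}$, and the rank one update formula gives

$$r_i=(P_A)_{ii}(b_i-A_{i.}z^i),\qquad 1/(P_A)_{ii}=1+A_{i.}N_iA_{i.}^T .$$

Since $\|z^i\|\le C/\sqrt n$, the first formula bounds $r_i$.

We have $\|N_i\|_F\le C/\sqrt n$, and $N_i-(A^TA)^{-1}$ has rank at most one and norm $O(1/n)$. So the second formula shows that the diagonal entries of $P_A$ agree to within $O(\ell/\sqrt n)$. They sum to $n-\nu$, so each is $\frac12+o(1)$. Multiplying the rows of $A$ by independent random signs preserves its law. Apply the Hanson–Wright inequality to these signs, with $Q=\mathrm{diag}(b)P_A\mathrm{diag}(b)$ and $\|Q\|_F\le\beta^2/\sqrt n$. It gives $\|r\|^2=\sum_ib_i^2(P_A)_{ii}+o(1)=\frac12+o(1)$. Finally, $\|Ap\|^2=n(1-\|r\|^2)$ bounds $\|p\|$ on both sides. Q.E.D.

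Let $\varphi$ be the characteristic function of an entry of $B$. The entry has atoms at $\pm\pi\omega$ for some $\omega>0$, each of mass $\kappa>0$, say. Hence

$$|\varphi(t)|\le1-2\kappa+2\kappa|\cos\pi\omega t|\le\exp(-c\,\mathrm{dist}(\omega t,\mathbb Z)^2). \tag{5}$$

**THEOREM 3:** Fix $\alpha>0$ and $a\ge0.4$. Let $x$ be $r$ or $p$, and let $S$ be a fixed set of at least $\alpha n$ of its coordinates. Outside a negligible event, $\|x_S\|\ge c$,

$$\mathrm{dist}(tx_S,\mathbb Z^S)\ge n^{1/4}\quad\text{for all }t\in[n^{0.4},n^a], \tag{6}$$

and, for a new vector $\xi$ of independent entries distributed like those of $B$,

$$\sup_hP_\xi(|\xi^Tx_S-h|\le\eta)\le C\eta\quad\text{for all }\eta\ge\omega n^{-a}. \tag{7}$$

**PROOF:** The coordinates of $x$ are exchangeable, and their squares are $O(\ell^2/n)$. Hoeffding's inequality for sampling without replacement gives $\|x_S\|\ge c$. For $0\le t\le n^{0.4}$ the coordinates of $tx_S$ are less than $1/2$ in absolute value, so

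$$\mathrm{dist}(tx_S,\mathbb Z^S)=t\|x_S\|\ge ct. \tag{8}$$

By (5), (8) and Esseen's inequality, (6) implies (7). Also (8) proves (6) for $a=0.4$. We now assume the theorem for $a$, for both vectors and every $\alpha$, and prove (6) for $a+0.2$.

Rounding $t$ up to an integer changes the distance by at most $C$. It therefore suffices to show, uniformly for integers $t\in[n^{0.4},n^{a+0.2}+1]$, that the event $\mathrm{dist}(tx_S,\mathbb Z^S)\le2n^{1/4}$ is negligible. Put $\eta=n^{1/4}/t$ and $N=n+\nu$. Then $\max(1,\omega)n^{-a}\le\eta\le n^{-0.15}$.

Let $\Omega$ be the set of pairs $(r,p)\in R^N$ of norm at most $C$ whose part $x_S$ satisfies this distance bound. The number of integer points that can approximate $tx_S$ is at most

$$\big(C(1+t/\sqrt n)\big)^{|S|}\le(2Cn^{-0.15}/\eta)^{|S|}.$$

The other coordinates have an $\eta$-net of size $(C/\eta)^{N-|S|}$. So $\Omega$ is covered by at most

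$$C^n\eta^{-N}n^{-0.15\alpha n} \tag{9}$$

sets of diameter $6\eta$.

Put $\alpha'=\alpha/(100a)$. Fix a set $R$ of rows and a set $Q$ of columns of $A$, each of size $\lceil\alpha'n\rceil$. Let $\Omega'$ consist of the pairs in $\Omega$ for which $r_R$ and $p_Q$ satisfy (7), with the constant belonging to $\alpha'$ and $a$. By the induction hypothesis, the event that the actual pair lies in $\Omega\setminus\Omega'$ is negligible. Choose a point $(r',p')\in\Omega'$ in each covering set that meets $\Omega'$.

Suppose that the actual pair lies in $\Omega'$ and $\|A\|\le C\sqrt n$. Then some chosen point satisfies the $N$ equations (4) with an error vector of norm at most $C\eta\sqrt n$. All but $\alpha'n$ of the equations then have error at most $C\eta/\sqrt{\alpha'}$.

Fix a chosen point. Discard the equations for the rows in $R$ and the columns in $Q$. Condition on $b$ and on the entries of $A$ outside the two blocks $R\times Q^c$ and $R^c\times Q$. The random part of the equation for column $j\notin Q$ is $\sum_{i\in R}A_{ij}r'_i$. That for row $i\notin R$ is $\sum_{j\in Q}A_{ij}p'_j$. These sums use disjoint sets of entries, so they are independent, and each obeys (7). The probability that at least $N-4\alpha'n$ of the remaining equations hold to the stated accuracy is therefore at most $2^N(C\eta)^{N-4\alpha'n}$. Multiplying by (9) gives

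$$C^n\eta^{-4\alpha'n}n^{-0.15\alpha n}\le C^nn^{-0.11\alpha n},$$

which is negligible. Q.E.D.

## 3. THE SMALL BASIC VARIABLES

**THEOREM 4:** Let $T$ be an ordered set of $d$ indices, with $d$ fixed. The following hold uniformly in $T$.

(a) Let each $\rho_i$, $i\in T$, be 1 or $m$. Let $\Pi$ be a set of pairs $(j,i)$ from $T$ with $j$ before $i$. If $F$ is bounded, has compact support, and is continuous almost everywhere, then

$$\Big(\prod_{i\in T}\frac n{\rho_i}\Big)\,\mathbb EF\big((V_i/\rho_i)_{i\in T},(g_{ji})_{(j,i)\in\Pi}\big)\to\lambda^d\int_{x\ge0}\mathbb EF(x,\zeta)\,dx,$$

where $\zeta$ is a standard normal vector indexed by $\Pi$.

(b) Let $j\in T$, $1\le\rho_i\le m\ell^2$ and $t_i\ge0$. Up to a negligible term,

$$P(V_i\le\rho_i\text{ for all }i\in T,\ |g_{ji}|\ge t_i\text{ for all }i\in T\setminus\{j\})\le C\Big(\prod_{i\in T}\frac{\rho_i}n\Big)e^{-c\sum_{i\ne j}t_i^2}.$$

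If $d=1$, this also holds for $n^{-a}\le\rho_j\le1$, with any fixed $a$.

**PROOF:** Take $A$ to consist of the columns in $J\setminus T$. For $i,j\in T$ put

$$h_i=B_{.i}^Tr,\qquad q^j=\sqrt{2/n}\,P_AB_{.j},\qquad \gamma_{ji}=B_{.i}^Tq^j\quad(i\ne j).$$

Outside a negligible event, $h_i$ and $\gamma_{ji}$ are $O(\ell)$, the vectors $\sqrt2\,r$ and $q^j$ have Gram matrix $I+o(1)$, and their coordinates are $O(\ell/\sqrt n)$.

Setting $u_i=0$ for $i\notin T$ and eliminating $Z_{J\setminus T}$ from (1) gives

$$W_T=\tfrac2nB_{.T}^TP_AB_{.T}Z_T-nh .$$

The matrix here has diagonal entries $1+O(\ell/\sqrt n)$ and off-diagonal entries $\sqrt{2/n}\,\gamma_{ji}$. Let $e_j$ be $1$ for $j\in J$ and $-1$ otherwise. Solving for the basic variables, we obtain

$$\begin{aligned}y_j&=e_jnh_j+O\big(\ell n^{-1/2}\max_{i\in T}|nh_i|\big),\\ D_{jj}&=O(\ell/\sqrt n),\\ D_{ji}&=-e_j\sqrt{2/n}\,\gamma_{ji}+O(\ell^2/n)\qquad(i\ne j).\end{aligned} \tag{10}$$

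In particular, if all $V_i$ with $i\in T$, or all $|nh_i|$, are $O(m\ell^2)$, then $y_j=e_jnh_j+o(1)$ and $g_{ji}=e_j\,\mathrm{sgn}(y_jy_i)\gamma_{ji}+o(1)$.

To prove (a), expose $b$ and $A$, and then the columns in $T$ in order. When column $i$ is exposed, let $\gamma$ be the vector of those $\gamma_{ji}$ with $(j,i)\in\Pi$, and let $k$ be its dimension. The conditional characteristic function of $(h_i,\gamma)$ is

$$\chi(t,\theta)=\prod_{f=1}^n\varphi\Big(tr_f+\sum_j\theta_jq^j_f\Big).$$

We exclude the negligible events above, and that of Theorem 3 for the whole vector $r$ with $a=2$. Along any sequence of remaining conditionings, $\chi(t,\theta)\to\exp(-t^2/4-\|\theta\|^2/2)$ pointwise. For bounded $\theta$, the vector $\sum\theta_jq^j$ has bounded norm. So (5), (6) and (8) give

$$|\chi(t,\theta)|\le Ce^{-ct^2}+e^{-c\sqrt n}\qquad\text{for }\omega|t|\le n^2 .$$

Let $G$ be continuous and integrable, with a compactly supported Fourier transform $\hat G$. By Fourier inversion and dominated convergence,

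$$\frac n{\rho_i}\,\mathbb E\,G(nh_i/\rho_i,\gamma)=\frac1{(2\pi)^{k+1}}\int\hat G(\rho_it/n,\theta)\chi(t,\theta)\,dt\,d\theta\ \to\ \frac1{\sqrt\pi}\int_R\mathbb EG(x,\zeta)\,dx.$$

This extends to continuous $G$ of compact support by a standard device [2, Chapter 10]: apply it to a strictly positive $G$ multiplied by arbitrary characters, and use Lévy's continuity theorem.

Now take successive conditional expectations of products of such functions. The joint law of the $nh_i/\rho_i$ and the $\gamma_{ji}$, multiplied by $\prod n/\rho_i$, converges vaguely to $\pi^{-d/2}$ times the product of Lebesgue measure and the standard normal law. The errors in (10) do not affect this limit. Taking absolute values of the first $d$ coordinates multiplies the density by $2^d$, and changes of sign preserve the normal law. This proves (a).

To prove (b), split the coordinates of $R^n$ into two fixed halves. By Theorem 3 we may assume (7) for $r$ on each half. Given $b$, $A$ and $B_{.j}$, the other columns in $T$ are independent, and $\|q^j\|\le C$. If $|\gamma_{ji}|\ge t$, one half of column $i$ contributes at least $t/2$ in absolute value. For each half this has probability at most $2e^{-ct^2}$. Given that half, (7) for the other half bounds the probability of $|nh_i|\le2\rho_i$ by $C\rho_i/n$. Multiply these bounds, apply (7) to $h_j$, and use (10). When $d=1$, (10) gives $V_j=(1+o(1))|nh_j|$, so (7) also covers the smaller values of $\rho_j$. Q.E.D.

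**THEOREM 5:** The event that $B$ is singular or its solution is degenerate is negligible. Furthermore:

(a) Outside a negligible event, $|g_{ji}|\le C\ell$ and $V_j\le C\ell n$ for all $i,j$.

(b) For fixed $a$ and $n^{-a}\le x\le m\ell^2$, the expected number of $j$ with $V_j\le x$ is at most $Cx$.

(c) The point sets $\{V_j:j\in J\}$ and $\{V_j:j\notin J\}$ converge in law to independent Poisson processes on $[0,\infty)$, each of intensity $1/\sqrt\pi$.

**PROOF:** Part (a) follows from (10), and (b) follows from Theorem 4(b) with $d=1$. Since $|J|/n\to1/2$, Theorem 4(a) with all $\rho_i=1$ shows that the joint factorial moments of the counts in bounded intervals converge to those in (c). This proves (c). By (b), the event that some $y_j$ vanishes is negligible. Theorem 1 now gives the first assertion. Q.E.D.

By Theorems 1 and 5, the laws of $B$ and $B^*$ differ negligibly in total variation. So we may compute probabilities from the description (2).

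Next we need a law of large numbers for the basic variables of size about $m$. Put $x_i=V_i/m$. For a fixed constant $C_1$, let $H_j(t)$ be $1/m$ times the sum of $(1+|g_{ji}|)^2$ over those $i\ne j$ for which $|g_{ji}|\ge t$ and $x_i\le C_1(1+|g_{ji}|)$.

**THEOREM 6:** (a) For $1\le x\le m$ and $t\ge0$, up to a negligible term,

$$\mathbb E\sum_{j:V_j\le x}H_j(t)^2\le Cxe^{-ct^2}.$$

(b) Let $F(x,g,g')$ be continuous almost everywhere. With $M=\max(|g|,|g'|)$, suppose that $|F|\le C_1(1+M)^2$ and that $F=0$ when $x>C_1(1+M)$. Fix $x_0$. Uniformly over distinct $j,k$ with $V_j,V_k\le x_0$,

$$\frac1m\sum_{i\ne j,k}F(x_i,g_{ji},g_{ki})=\lambda\int_0^\infty\mathbb EF(x,\zeta,\zeta')\,dx+o_P(1),$$

where $\zeta,\zeta'$ are independent standard normal variables. The same holds for one index $j$ and a function $F(x,g)$.

**PROOF:** For (a), expand the square as a sum over $i,i'$, and split according to the integer parts $t_1,t_2\le C\ell$ of $|g_{ji}|$ and $|g_{ji'}|$. By Theorem 4(b), the terms with $i\ne i'$ contribute at most

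$$Cx\sum_{t_1,t_2\ge\lfloor t\rfloor}(2+t_1)^3(2+t_2)^3e^{-c(t_1^2+t_2^2)}.$$

The terms with $i=i'$ contribute at most $C(x/m)\sum_{t_1\ge\lfloor t\rfloor}(2+t_1)^5e^{-ct_1^2}$. This proves (a).

For (b), suppose first that $F$ has compact support. Let $F_{jk}$ be the left side and $\bar F$ its claimed limit. Expand the expectation of $\sum(F_{jk}-\bar F)^2$, the sum being over the pairs in question. Apply Theorem 4(a) with scale 1 for $j,k$ and scale $m$ for the summation indices. The three terms of the square tend to $1$, $-2$ and $1$ times $(\lambda x_0\bar F)^2$; repeated summation indices contribute $O(1/m)$. So the expectation tends to zero.

For general $F$, the terms with $M\ge t$ contribute at most $C_1(H_j(t)+H_k(t))$ in absolute value. Use (a), and let $t\to\infty$. The proof for one index is the same. Q.E.D.

## 4. ROUNDING BY A THRESHOLD

Theorems 7 to 9 are stated in the original units and proved in the normalized ones.

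**THEOREM 7:** Let $\varepsilon=\tau\|b\|n^{-3}$ and $\delta=\theta\|b\|/(sn^2)$, with $\tau,\theta>0$ fixed. The probability that the threshold rule is valid tends to

$$\exp\big(-\max\{\theta/2,\ \tau/\theta\}/\sqrt\pi\big).$$

If instead $n^3\varepsilon/\|b\|\to\infty$, then with probability tending to one no value of $\delta$ makes it valid.

**PROOF:** Here $\Gamma\to\tau/2$. Let $X=\min_{j\in J}V_j$ and $Y=\min_{j\notin J}V_j$. By Theorem 5 they converge in law to independent exponential variables of mean $\sqrt\pi$. By (3), $\|u\|_1=O_P(1)$ on (2). So $\sigma_j(u)=o_P(1)$, uniformly in $j$ and in the point of (2).

For $j\in J$ we have $Z_j=V_j+u_j+o_P(1)$. Since $u=0$ is allowed, the least such $Z_j$ on (2) is $X+o_P(1)$.

For $j\notin J$ we have $Z_j=u_j$, and $u_jv_j\le\Gamma$ gives $u_j(Y+u_j)\le\tau/2+o_P(1)$. Let $U>0$ solve $U(Y+U)=\tau/2$. The largest such $Z_j$ is then at most $U+o_P(1)$. This value is reached by increasing only the $u_j$ for which $V_j=Y$, since all $v_i$ then stay above $\min V-o_P(1)$.

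Apart from events of vanishing probability, the rule is therefore valid exactly when $U<\theta/2<X$. Equivalently, $X>\theta/2$ and $Y>\tau/\theta-\theta/2$. Multiplying the two probabilities gives the formula.

In the same way, a valid $\delta$ exists in the limit exactly when $X(X+Y)>\tau/2$. This probability tends to zero as $\tau\to\infty$, and $\mathcal T$ grows with $\varepsilon$. Q.E.D.

The best choice of $\theta$ is $\sqrt{2\tau}$, for which the limit is $\exp(-\sqrt{\tau/(2\pi)})$.

## 5. ROUNDING BY COMPARISON

By (2), $v_j-u_j=V_j-\sigma_j(u)$. So the comparison rule decides index $j$ correctly if $\sigma_j(u)<V_j$, and incorrectly if $\sigma_j(u)>V_j$. The next proof shows that the cheapest way to make $\sigma_j$ of order one is to raise about $m$ nonbasic variables by about $m$ each. This costs a gap of order $m^3=n^{3/4}$, which accounts for the exponent $9/4=3-3/4$.

**THEOREM 8:** Let $\varepsilon=\tau\|b\|n^{-9/4}$, with $\tau>0$ fixed. The probability that the comparison rule is valid tends to

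$$\exp\big(-\pi^{-3/2}(3\pi\tau)^{2/3}\big).$$

So does the probability that every constraint of $K$ which is slack at $\bar x$ is slack throughout $K\cap E_1$.

**PROOF:** Now $\Gamma=(\tau/2+o(1))m^3$. By Theorem 5(a), $|\sigma_j(u)|\le C\ell\|u\|_1/m^2$. Hence, whenever $\|u\|_1\le\ell m^2$,

$$|\sigma_j(u)|\le C\ell^2\ \text{ for all }j,\qquad u^Tv=V^Tu+\|u\|^2+o(m^3). \tag{11}$$

If such a $u$ lies in (2), then Theorem 5(b) gives

$$\|u\|_1\le V^Tu/m+\|u\|\,|\{i:V_i\le m\}|^{1/2}=O_P(m^2).$$

So, with probability tending to one, no point of (2) has $\|u\|_1=\ell m^2$. The set (2) is convex and contains 0, and therefore (11) holds on all of it. Writing $a_i=u_i/m$, we get

$$\frac1m\sum_i(x_ia_i+a_i^2)\le\frac\tau2+o(1),\qquad \sigma_j(u)=\frac{\sqrt2}m\sum_{i\ne j}g_{ji}a_i+o(1). \tag{12}$$

The term $i=j$ could be dropped because $a_j=O(\sqrt m)$.

Define $\mu>0$ by $\mu^3=3\pi\tau/(2\sqrt2)$. For $a\ge0$ we have $\mu ga\le xa+a^2+(\mu g-x)_+^2/4$. So (12) gives, on all of (2) and for every $j$,

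$$\sigma_j(u)\le\frac{\sqrt2}\mu\Big(\frac\tau2+\frac1{4m}\sum_{i\ne j}(\mu g_{ji}-x_i)_+^2\Big)+o(1). \tag{13}$$

Note that $\lambda\,\mathbb E\zeta_+^3=2\sqrt2/\pi$. Fix a large $x_0$. For the indices with $V_j\le x_0$, Theorem 6(b) shows that the second term in the parentheses tends to $\lambda\mu^3\mathbb E\zeta_+^3/12=\tau/4$. For these indices,

$$\sigma_j(u)\le\mu^2/\pi+o_P(1). \tag{14}$$

For any $j$, (13) gives $\sigma_j(u)\le C(1+H_j(0))$, where we take $C_1=\mu$. Let $x_0\le x\le C\ell^2$. By Theorem 6(a) and Markov's inequality, the probability that this bound reaches $x$ for some $j$ with $x<V_j\le2x$ is $O(1/x)$. Sum over $x=x_0,2x_0,4x_0,\dots$, and use (11) for the larger $V_j$. With probability $1-O(1/x_0)-o(1)$, we have $\sigma_j(u)<V_j$ on (2) for all $j$ with $V_j>x_0$. Thus both properties in the theorem hold, up to a vanishing probability, when $\min V$ exceeds $\mu^2/\pi$ by a fixed amount.

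Conversely, let $j$ minimize $V_j$, and fix $0<\mu'<\mu$. Put $u_j=0$ and

$$u_i=\tfrac m2(\mu'g_{ji}-x_i)_++\ell^3\,\mathbf 1\{V_i\le\ell^3\}\qquad(i\ne j).$$

The second terms have sum $O_P(\ell^6)$, by Theorem 5(b), and do not affect the following limits. Theorem 6(b) gives $\|u\|_1=O_P(m^2)$. Together with (11), it also gives

$$\frac{u^Tv}{m^3}\to\frac{\lambda\mu'^3\,\mathbb E\zeta_+^3}6=\frac\tau2\Big(\frac{\mu'}\mu\Big)^3,\qquad \sigma_j(u)\to\frac{\sqrt2\,\lambda\mu'^2\,\mathbb E\zeta_+^3}4=\frac{\mu'^2}\pi$$

in probability. For $i\ne j$ we have $v_i\ge\ell^3-C\ell^2>0$.

Suppose that $V_j$ is less than $\mu'^2/\pi$ by a fixed amount. Then $v_j<0$. By convexity, the point of the segment from 0 to $u$ at which $v_j=0$ lies in (2). So the second property fails. If we instead keep $u$ and raise $u_j$ to $\ell^3$, the limits above are unchanged, and we obtain a point of (2) with $0<v_j<u_j$. So the comparison rule fails too.

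The limit law of $\min V$ is exponential with rate $\lambda$. Letting $\mu'\to\mu$, both probabilities tend to $\exp(-\lambda\mu^2/\pi)$, which is the stated value. Q.E.D.

By monotonicity in $\varepsilon$, the comparison rule is valid with probability tending to one whenever $\varepsilon=o(\|b\|n^{-9/4})$. A smaller polynomial tolerance controls the expected work as well.

### THE ALGORITHM

Suppose that $B$ is nonsingular and that $b$ is integer, with entries bounded by a fixed power of $n$. Run the ellipsoid algorithm of [3, Section 2] with $\varepsilon=\|b\|n^{-11}$ for at most $C_2n^2\ln n$ steps, where $C_2$ is a sufficiently large constant. If it finds a point of $K\cap E_1$, apply the comparison rule and test the resulting complementary basis for feasibility. If no feasible basis is obtained, run the algorithm of [3] with its original tolerances.

This always finds the exact solution. In exact arithmetic, the expected number of ellipsoid steps is $O(n^2\log n)$.

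### PROOF OF THE ALGORITHM

Here $n^{-8}/2\le\Gamma\le n^{-8}$. With probability $1-O(n^{-4})$, Theorem 5(a) holds and $\min V\ge n^{-4}$. In that case (3) gives $\|u\|_1\le\min V$ on (2). So $|\sigma_j(u)|<V_j$ for all $j$, and the rule is valid.

On the same event, (2) contains the cube $0\le u_i\le n^{-12}$. The map from $z$ to $u$ has determinant of absolute value

$$(n^2/2)^{n-|J|}\,n^{|J|}\det(B_{.J}^TB_{.J})\le n^{Cn}.$$

Also $|\det B|\ge s^{-n}$, since the original matrix is integer. So $K\cap E_1$ has volume at least $n^{-Cn}$, while $E_1$ has radius at most 1. Each step multiplies the volume of the ellipsoid by at most $e^{-1/(2(n+1))}$ [3]. Hence the first run succeeds within its limit.

The second run is needed with probability $O(n^{-4})$. The input has size $O(n^2)$, so by [3] that run takes $O(n^6)$ steps. It adds $O(n^2)$ to the expectation. Q.E.D.

## 6. OTHER ROUNDING RULES

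A general rule may use all coordinates of $z$ and $w$ to decide each index, with unlimited computation. This does not improve the order of the tolerance.

**THEOREM 9:** Suppose that $n^{9/4}\varepsilon/\|b\|\to\infty$. For every sequence of rounding rules, the probability of being valid tends to zero. This remains true if the rule is also given the point $x=Bz$.

**PROOF:** Fix $d$. For a matrix with a nondegenerate solution, let $S$ be the set of indices of the $d$ smallest scaled basic variables of that solution. For $R\subset S$, let $B^R$ be obtained by negating the columns in $R$. Call $B$ *ambiguous* if $S$ is uniquely determined and the following hold.

1. Some point of $\mathcal T$ has $z_j=w_j=0$ for all $j\in S$.
2. The $2^d$ matrices $B^R$ have nondegenerate solutions with distinct supports, and all of them uniquely determine the same set $S$.

We show that $B^*$, and hence $B$, is ambiguous with probability tending to one. By Theorem 5(c), the $d+1$ smallest $V_j$ are bounded, bounded away from zero, and separated from each other, in probability.

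For the first property, define vectors that vanish on $S$ by

$$u^0_i=\ell^3\,\mathbf 1\{V_i\le\ell^3\},\qquad u^k_i=m\,\mathbf 1\{V_i\le m,\ g_{ki}>0\}\qquad(i\notin S,\ k\in S).$$

Since $\|u^0\|_1=O_P(\ell^6)$, we have $\sigma_j(u^0)=o_P(1)$. For $j,k\in S$, Theorem 6(b) shows that $\sigma_j(u^k)$ tends in probability to $c_0=\sqrt2\,\lambda\,\mathbb E\zeta_+>0$ if $j=k$, and to zero otherwise. Omitting the terms with $i\in S$ changes these sums by only $O(\ell/m)$. So the equations

$$\sigma_j\Big(u^0+\sum_{k\in S}t_ku^k\Big)=V_j\qquad(j\in S)$$

have a solution with $t_k=V_k/c_0+o_P(1)$, which is positive with probability tending to one.

The vector $u=u^0+\sum t_ku^k$ has $u_j=v_j=0$ on $S$, and $\|u\|_1=O_P(m^2)$. By (11), $v_i\ge\ell^3-C\ell^2>0$ outside $S$, and $u^Tv=O_P(m^3)$. Since $\Gamma/m^3\to\infty$, this point lies in (2) with probability tending to one.

For the second property, fix $R\subset S$. In the equations of (2), set $u_i=0$ outside $R$ and solve $v_R=0$. By Theorem 5(a), this gives $u_j=-V_j+o_P(1)$ for $j\in R$, and $v_i=V_i+o_P(1)$ uniformly for $i\notin R$. After the columns in $R$ are negated, this is a nonnegative complementary solution. Its support is the symmetric difference of $J$ and $R$, and its basic variables are $V_i+o_P(1)$. The second property follows.

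Now fix $b$ in its original order, and fix a rule. Suppose that the rule is valid for an ambiguous $B$. Negating columns at which $z_j=w_j=0$ changes none of $z$, $w$ and $x$. So the point in property 1 belongs to the set $\mathcal T$ of every $B^R$, and the rule gives the same answer there for each of them. Their supports differ, so the rule is valid for exactly one member of the family $\{B^R:R\subset S\}$.

Every member determines $S$, and hence the whole family. The families belonging to distinct ambiguous matrices for which the rule is valid are therefore disjoint. By symmetry of the entries, all $2^d$ members of a family are equally likely. So the probability that $B$ is ambiguous and the rule is valid is at most $2^{-d}$. Since $d$ was arbitrary, the theorem follows. Q.E.D.

These lower bounds concern validity on all of $\mathcal T$, which is the guarantee used in [3]. The particular point at which an ellipsoid algorithm stops may be rounded correctly at larger tolerances, and its distribution is not determined here. Theorem 9 also does not cover procedures that go back to $B$, for example to carry out further pivots. Finally, symmetry of the entries is used in Theorems 1, 2 and 9, and we do not know whether the same limit laws hold for every bounded distribution of mean zero.
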